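\documentclass[authoryear,3p,times]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Ao}{\mathcal{A}}
\newcommand{\To}{\mathcal{T}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\ze}{\zeta}
\newcommand{\hx}{\hat{x}}

\newtheorem{theo}{Theorem}
\newtheorem{remark}[theo]{Remark}
\newtheorem{definition}[theo]{Definition}
\newtheorem{assumption}[theo]{Assumption}
\newtheorem{proposition}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{example}[theo]{Example}
\newenvironment{Proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\begin{document}

\begin{frontmatter}

\title{An elementary stability proof for observer-based boundary control of distributed port-Hamiltonian systems without hidden modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the stability theorem of Toledo, Wu, Ram\'irez and Le Gorrec for port-Hamiltonian systems on an interval, with power conjugated boundary inputs and outputs, controlled through a finite-dimensional observer. The observer is built from a positive definite solution of a Riccati equation. When the feedback gain has full row rank, or more generally when the ports it uses determine the state at one endpoint, a single Lyapunov functional yields asymptotic stability and an $O(1/t)$ energy decay for classical solutions. For arbitrary gains, a second short argument shows that stability holds exactly when no undamped mode is hidden from the controller. Two examples show that the original hypotheses neither exclude hidden modes nor ensure a positive definite Riccati solution. The result is applied to the Timoshenko beam.
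\end{abstract}

\end{frontmatter}

\section{Introduction}

Strings, beams and transmission lines that are actuated and measured at their ends can be modeled as boundary controlled port-Hamiltonian systems (BC-PHS) \citep{LeGorrec2005,Jacob2012}. If such a system is connected to a passive controller, the total energy cannot increase. The substance of a stabilization theorem is that the energy tends to zero.

In an early-lumping design the controller is computed from a discretized model, and it may destabilize the neglected modes. \citet{Toledo2020} prevent this by deriving the observer gain from an algebraic Riccati equation (ARE), in such a way that observer and state feedback together form a damped port-Hamiltonian system. Their main theorem states that this controller asymptotically stabilizes the BC-PHS. The proof passes through the Kalman--Yakubovich lemma and quotes a theorem of \citet[Section 5.1.2]{Villegas2007} on strictly positive real controllers. Theorems of that kind are usually proved by showing that the resolvent is compact, applying LaSalle's principle or the theorem of \citet{Arendt1988} and \citet{Lyubich1988}, and concluding with a uniqueness argument. A concise version of this route is given by \citet{Augner2014}.

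The proof presented here rests on one observation. The energy of a solution dissipates the observer state $\hx$, so the energy of its time derivative dissipates $\dot\hx$. Through the observer equation, $\hx$ and $\dot\hx$ determine the boundary values of the plant. The two energies and one multiplier term therefore add up to a Lyapunov functional. No compactness, invariance principle, spectral theory or transfer function is involved, and a decay rate comes with the proof. The convergence of the observer on the design model, originally obtained from LaSalle's principle and a change of coordinates, reduces to one matrix identity.

This argument applies when the gain $K$ has full row rank, which is equivalent to strict positivity of the controller on the imaginary axis. It also applies under a weaker endpoint condition, satisfied by the beam of \citet{Toledo2020}. A separate short argument settles all other gains.

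The original statements need two corrections. First, the theorem fails when a rank deficient $K$ misses an undamped mode of the plant. We prove that this is the only exception, so the theorem is obtained in every case in which it is true. Second, the eigenvalue test of \citet{Toledo2020} does not imply that the ARE has a positive definite solution. We treat every positive definite solution, and show that one exists for every gain stabilizing the design model if the controller damping is small, which is the choice they recommend.

The tools have precedents. The multiplier estimate, and the reduction of the resolvent equation to a matrix equation, appear in \citet{Augner2019}; see also \citet{Mora2024}. There the multiplier gives exponential stability from dissipation acting directly on the boundary values, which is absent here because the controller has no feedthrough. Combining energies of different orders is a known device for weakly damped waves \citep{Munoz2003}, and \citet{Wehbe2000} used multipliers to obtain a rational decay rate for a string with a scalar dynamic controller. The limit seminorm used for arbitrary gains is the idea of \citet{Lyubich1988}. Everything needed from these works is proved below. The only result quoted from semigroup theory is the Lumer--Phillips generation theorem.

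Section \ref{Sec:Background} fixes the class of systems. Section \ref{Sec:Controller} contains the proof and the two counterexamples. Section \ref{Sec:Example} treats the Timoshenko beam.

\section{Background on port-Hamiltonian systems}\label{Sec:Background}

\subsection{Some notation}

Matrices are real, and $M>0$ or $M\ge0$ includes symmetry. The Euclidean norm is $|\cdot|$. A dot denotes the derivative in time $t$, and a prime the derivative in the space variable $\ze\in[a,b]$. A system is called asymptotically stable if its semigroup satisfies $\To(t)w_0\to0$ as $t\to\infty$ for every initial state $w_0$.

\subsection{Boundary controlled port-Hamiltonian systems}

The plant is
\begin{equation}\label{Eq:Plant}
\dot z=P_1e'+(P_0-G_0)e,\qquad e=\Lo z,
\end{equation}
where $z(\ze,t)\in\Real^n$, $P_1=P_1^T$ is invertible, $P_0=-P_0^T$, $G_0\ge0$, and $\Lo(\ze)>0$ is continuously differentiable on $[a,b]$. The state space $Z=L_2(a,b;\Real^n)$ carries the norm $\|z\|_\Lo^2=\int_a^bz^T\Lo z\,d\ze$. For $e\in H^1(a,b;\Real^n)$ the input and output are
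\[
\begin{pmatrix}u\\y\end{pmatrix}
=\begin{pmatrix}W\\ \widetilde W\end{pmatrix}\begin{pmatrix}f_\partial\\e_\partial\end{pmatrix},
\qquad
f_\partial=\frac{P_1(e(b)-e(a))}{\sqrt2},\qquad e_\partial=\frac{e(b)+e(a)}{\sqrt2}.
\]
As in the stability result of \citet{Toledo2020}, they are power conjugated: with $\Sigma=\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$, the $n\times2n$ matrices $W$, $\widetilde W$ satisfy $W\Sigma W^T=\widetilde W\Sigma\widetilde W^T=0$ and $\widetilde W\Sigma W^T=I$. For $U=\left(\begin{smallmatrix}W\\ \widetilde W\end{smallmatrix}\right)$ this reads $U\Sigma U^T=\Sigma$, so $U$ is invertible and $U^T\Sigma U=\Sigma$. Hence $(e(a),e(b))\mapsto(u,y)$ is a linear bijection, and $u^Ty=f_\partial^Te_\partial=\frac12[e^TP_1e]_a^b$. Integration by parts gives
\begin{equation}\label{Eq:Passive}
\int_a^be^T\bigl(P_1e'+(P_0-G_0)e\bigr)\,d\ze\le u^Ty.
\end{equation}

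The design model is a system $(A,B,C)$ of order $n_c$, with $n$ inputs and outputs, of the form
\begin{equation}\label{Eq:Model}
A=(J-R)Q,\qquad C=B^TQ,\qquad J=-J^T,\quad R\ge0,\quad Q>0.
\end{equation}
Neither its accuracy nor its minimality is used below.

\section{The observer-based controller}\label{Sec:Controller}

With the reference signal set to zero, the controller is
\begin{equation}\label{Eq:Controller}
u=-K\hx,\qquad \dot\hx=A\hx+Bu+L(y-C\hx)=A_c\hx+Ly,
\end{equation}
where $A_c=A_K-LC$ and $A_K=A-BK$. The design of \citet{Toledo2020} starts from a gain $K$ making $A_K$ Hurwitz and from a matrix $R_c>0$. It takes a solution $Q_c>0$ of
\begin{equation}\label{Eq:ARE}
A_K^TQ_c+Q_cA_K+2Q_cR_cQ_c+C_K=0,\qquad C_K=-(K^TC+C^TK),
\end{equation}
and sets
\begin{equation}\label{Eq:L}
L=Q_c^{-1}K^T.
\end{equation}

\subsection{Some technical results}

\begin{theo}[Lumer--Phillips]\label{Theo:LP}
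\citep[Section 1.4]{Pazy1983} Let $\Ao$ be a linear operator in a real Hilbert space, with $\langle\Ao w,w\rangle\le0$ on $D(\Ao)$ and $I-\Ao$ onto. Then $\Ao$ is closed and densely defined, and it generates a strongly continuous contraction semigroup $\To(t)$.
\end{theo}

As for any generator, $w_0\in D(\Ao)$ gives a classical solution: $w(t)=\To(t)w_0$ is of class $C^1$, stays in $D(\Ao)$, and satisfies $\dot w=\Ao w=\To(t)\Ao w_0$. Moreover $D(\Ao^2)=(I-\Ao)^{-1}D(\Ao)$ is dense in $D(\Ao)$ for the graph norm.

The next lemma is the multiplier estimate of \citet{Augner2019}. It involves no boundary condition.

\begin{lemma}\label{Lemma:Multiplier}
Let $\ze_0\in\{a,b\}$. There are a quadratic form $V$ on $Z$ and a constant $c_0$ such that $|V(z)|\le c_0\|z\|_\Lo^2$ and
\begin{equation}\label{Eq:Multiplier}
\frac{d}{dt}V(z)\le-\|z\|_\Lo^2+c_0|e(\ze_0)|^2
\end{equation}
for every solution $z\in C^1([0,\infty);Z)$ of \eqref{Eq:Plant} with $e(\cdot,t)\in H^1$ for all $t$.
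\end{lemma}

\begin{Proof}
Put $h=z^T\Lo z$ and $N=\Lo'+2P_1^{-1}(P_0-G_0)\Lo$. Choose $\kappa\ge0$ with $|v^TNv|\le\kappa\,v^T\Lo v$ on $[a,b]$ for all $v\in\Real^n$. Define
\[
V(z)=\int_a^bq\,z^TP_1^{-1}z\,d\ze,\qquad
q(\ze)=\begin{cases}\exp((\kappa+1)(\ze-a))&\text{if }\ze_0=b,\\-\exp((\kappa+1)(b-\ze))&\text{if }\ze_0=a.\end{cases}
\]
This form is bounded, and in both cases $q'=(\kappa+1)|q|$ and $|q|\ge1$. Since $2z^Te'=h'+z^T\Lo'z$,
\[
\frac{d}{dt}V(z)=\int_a^bq\,(h'+z^TNz)\,d\ze
\le[qh]_a^b-\int_a^b(q'-\kappa|q|)h\,d\ze
\le|q(\ze_0)|\,h(\ze_0)-\|z\|_\Lo^2 .
\]
As $h=e^T\Lo^{-1}e$, this proves \eqref{Eq:Multiplier}.
\end{Proof}

\subsection{The controller as a passive interconnection}

\begin{proposition}\label{Prop:Design}
Consider the model \eqref{Eq:Model}.
\begin{enumerate}
\item[(i)] If $A_K$ is Hurwitz and $R_0>0$, then \eqref{Eq:ARE} with $R_c=\alpha R_0$ has a solution $Q_c>0$ for all small $\alpha>0$.
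\item[(ii)] Let $R_c>0$ and $Q_c>0$ satisfy \eqref{Eq:ARE}, and let $L$ be given by \eqref{Eq:L}. Then the matching conditions
\begin{equation}\label{Eq:Matching}
A_c=(J_c-R_c)Q_c,\qquad K=L^TQ_c
\end{equation}
hold, with $J_c$ the skew-symmetric part of $A_cQ_c^{-1}$. Moreover $A-LC$ is Hurwitz.
\end{enumerate}
\end{proposition}

\begin{Proof}
(i) The substitution $Q_c=(\alpha Y)^{-1}$ turns \eqref{Eq:ARE} into $A_KY+YA_K^T+2R_0+\alpha YC_KY=0$. At $\alpha=0$ this is a Lyapunov equation. Its linear part is invertible on symmetric matrices and its solution is positive definite. By the implicit function theorem, a solution $Y>0$ persists for small $\alpha$.

(ii) Since $Q_cLC=K^TC$, equation \eqref{Eq:ARE} says that $A_c^TQ_c+Q_cA_c=-2Q_cR_cQ_c$. Thus the symmetric part of $A_cQ_c^{-1}$ is $-R_c$, which gives \eqref{Eq:Matching}. For $A_L=A-LC=A_c+BK$ we have
\[
A_LQ^{-1}=J-R-LB^T,\qquad A_LQ_c^{-1}=J_c-R_c+BL^T.
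\]
Add these and take symmetric parts. With $\Pi=Q^{-1}+Q_c^{-1}>0$ the result is $A_L\Pi+\Pi A_L^T=-2(R+R_c)<0$, so $A_L$ is Hurwitz.
\end{Proof}

In the setting of (ii), the closed loop has state $w=(z,\hx)\in X=Z\times\Real^{n_c}$, with $\|w\|^2=\|z\|_\Lo^2+\hx^TQ_c\hx$. It reads $\dot w=\Ao w$, where
\[
\Ao w=\bigl(P_1e'+(P_0-G_0)e,\ A_c\hx+Ly\bigr),\qquad
D(\Ao)=\{w\in X:\ e\in H^1,\ u=-K\hx\}.
\]
By \eqref{Eq:Passive} and \eqref{Eq:Matching}, if $\delta>0$ is the least eigenvalue of $Q_cR_cQ_c$, then
\begin{equation}\label{Eq:Dissipation}
\langle\Ao w,w\rangle\le u^Ty+\hx^TK^Ty-\hx^TQ_cR_cQ_c\hx\le-\delta|\hx|^2,\qquad w\in D(\Ao).
\end{equation}

\begin{lemma}\label{Lemma:Generation}
If $\lambda I-\Ao$ is injective, then it is onto (for non-real $\lambda$, in the complexification of $X$). The operator $\Ao$ generates a contraction semigroup $\To(t)$ on $X$.
\end{lemma}

\begin{Proof}
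The first component of $(\lambda I-\Ao)w=(f,g)$ is the linear ordinary differential equation
\[
P_1e'=(\lambda\Lo^{-1}-P_0+G_0)e-f.
\]
For each value of $e(a)$ it has exactly one solution $e\in H^1$, which depends affinely on $e(a)$. The remaining conditions, $u=-K\hx$ and $(\lambda I-A_c)\hx-Ly=g$, are then $n+n_c$ linear equations in the $n+n_c$ unknowns $(e(a),\hx)$. If $\lambda I-\Ao$ is injective, the homogeneous system has only the zero solution, so the system is solvable for all $(f,g)$. By \eqref{Eq:Dissipation} this applies to $\lambda=1$, and Theorem \ref{Theo:LP} concludes the proof.
\end{Proof}

\subsection{Main result}

The controller sees the output only through $K^Ty$. The two conditions below express, in different strengths, that this signal is informative enough.

\begin{assumption}\label{Assump:End}
There is $\ze_0\in\{a,b\}$ such that all boundary values $(e(a),e(b))\in\Real^{2n}$ with $u=0$ and $K^Ty=0$ satisfy $e(\ze_0)=0$.
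\end{assumption}

This holds whenever $K$ has rank $n$, because then $u=y=0$ and both boundary values vanish.

\begin{definition}
A hidden mode is a nonzero complex solution $z=\exp(i\omega t)\phi(\ze)$ of \eqref{Eq:Plant}, with $\omega\in\Real$ and $\phi\in H^1$, for which $u=0$ and $K^Ty=0$.
\end{definition}

\begin{theo}\label{Theo:Main}
Let $R_c>0$, let $Q_c>0$ be any solution of \eqref{Eq:ARE}, and let $L=Q_c^{-1}K^T$. The closed loop \eqref{Eq:Plant}, \eqref{Eq:Controller} is governed by a contraction semigroup, and the following hold.
\begin{enumerate}
\item[(i)] Under Assumption \ref{Assump:End}, in particular if $K$ has rank $n$, it is asymptotically stable. Moreover there is a constant $c$ such that
\begin{equation}\label{Eq:Rate}
\|\To(t)w_0\|^2\le\frac ct\bigl(\|w_0\|^2+\|\Ao w_0\|^2\bigr),\qquad t>0,\quad w_0\in D(\Ao).
\end{equation}
\item[(ii)] Without Assumption \ref{Assump:End}, it is asymptotically stable if and only if there is no hidden mode.
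\end{enumerate}
\end{theo}

The semigroup is provided by Lemma \ref{Lemma:Generation}. The proofs of the two parts are independent.

\medskip
\begin{Proof}[Proof of (i)]
Let $w_0\in D(\Ao^2)$ and $w=\To(t)w_0$. Both $w$ and $\dot w$ are classical solutions, so by \eqref{Eq:Dissipation} the function $E=\|w\|^2+\|\dot w\|^2$ satisfies
\[
\dot E\le-2\delta\bigl(|\hx|^2+|\dot\hx|^2\bigr).
\]
Assumption \ref{Assump:End} is an inclusion between the kernels of two linear maps on $\Real^{2n}$. It therefore makes $e(\ze_0)$ a fixed linear function of
\[
u=-K\hx\qquad\text{and}\qquad K^Ty=Q_c(\dot\hx-A_c\hx).
\]
Hence Lemma \ref{Lemma:Multiplier} and the identity $\|z\|_\Lo^2=\|w\|^2-\hx^TQ_c\hx$ give a constant $c_1$, independent of $w_0$, with
\[
\frac d{dt}V(z)\le-\|w\|^2+c_1\bigl(|\hx|^2+|\dot\hx|^2\bigr).
\]
Take $\beta=\max\{c_0,c_1/(2\delta)\}$. The functional $F=\beta E+V(z)$ then satisfies
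\[
0\le F\le2\beta E,\qquad \dot F\le-\|w\|^2.
\]
Since $\|w\|$ does not increase,
\[
t\,\|w(t)\|^2\le\int_0^t\|w(s)\|^2ds\le F(0)\le2\beta E(0).
\]
This is \eqref{Eq:Rate} on $D(\Ao^2)$, and it extends to $D(\Ao)$ by density in the graph norm. The contractions $\To(t)$ thus tend to zero on a dense set, hence at every point of $X$.
\end{Proof}

\begin{Proof}[Proof of (ii)]
We work in the complexification of $X$, where \eqref{Eq:Dissipation} bounds the real part of $\langle\Ao w,w\rangle$. A hidden mode, together with $\hx=0$, is a closed-loop solution of constant norm, so it rules out asymptotic stability.

Suppose there is none. If $\Ao w=i\omega w$ with $\omega\in\Real$, then \eqref{Eq:Dissipation} gives $\hx=0$. Hence $u=0$ and $Ly=0$, and so $w=0$. By Lemma \ref{Lemma:Generation}, the closed operator $\Ao-i\omega I$ has a bounded inverse for every real $\omega$. Put $S=\Ao^{-1}$.

We must show that the seminorm $p(w)=\lim_{t\to\infty}\|\To(t)w\|\le\|w\|$ vanishes. Note that $p(Mw)\le\|M\|p(w)$ for every bounded $M$ commuting with $\To$. By polarization, $[w,v]=\lim_{t\to\infty}\langle\To(t)w,\To(t)v\rangle$ exists and is a bounded form invariant under $\To$. Differentiating the invariance gives $[\Ao w,v]=-[w,\Ao v]$ on $D(\Ao)$, and therefore $[Sw,v]=-[w,Sv]$ on $X$.

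Let $\mu=\sup\{p(Sw):p(w)\le1\}\le\|S\|$, and choose $w_k$ with $p(w_k)\le1$ and $p(Sw_k)\to\mu$. Then
\[
p\bigl((S^2+\mu^2I)w_k\bigr)^2=p(S^2w_k)^2-2\mu^2p(Sw_k)^2+\mu^4p(w_k)^2
\le2\mu^2\bigl(\mu^2-p(Sw_k)^2\bigr)\to0.
\]
If $\mu>0$, both operators $S\pm i\mu I=\pm i\mu(\Ao\mp i\mu^{-1}I)S$ are bounded bijections of $X$. Their product $S^2+\mu^2I$ then has a bounded inverse commuting with $\To$. This forces $p(w_k)\to0$, contradicting $p(Sw_k)\to\mu$. So $\mu=0$. Thus $p$ vanishes on the dense range $D(\Ao)$ of $S$, and hence on $X$.
\end{Proof}

\subsection{On the hypotheses}

Nothing in this subsection is needed for the proof above.

\begin{remark}\rm
Let $G(s)=K(sI-A_c)^{-1}L$ and $\Phi=(i\omega I-A_c)^{-1}L$. From \eqref{Eq:Matching} one finds $G(i\omega)+G(i\omega)^*=2\Phi^*Q_cR_cQ_c\Phi$. This matrix is positive definite exactly when $K$ has rank $n$. Part (i) therefore covers every design that is strictly positive real in this usual sense. The definition adopted by \citet{Toledo2020} also admits singular transfer matrices.
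\end{remark}

\citet{Toledo2020} assume that the model is controllable and observable, that $A_K$ is Hurwitz, and that
\[
H_M=\begin{pmatrix}A_K&2R_c\\-C_K&-A_K^T\end{pmatrix}
\]
has no imaginary eigenvalue. They also require the resulting pair $(A_c,L)$ to be controllable. These conditions do not provide $Q_c>0$, and they do not exclude hidden modes.

\begin{example}[No positive definite solution]\rm
Take $Q=I$, $R=0$, $R_c=2I$ and
\[
J=\begin{pmatrix}0&2\\-2&0\end{pmatrix},\quad B=\begin{pmatrix}1\\0\end{pmatrix},\quad K=\begin{pmatrix}1&1\end{pmatrix},
\quad\text{so that}\quad
A_K=\begin{pmatrix}-1&1\\-2&0\end{pmatrix},\quad C_K=-\begin{pmatrix}2&1\\1&0\end{pmatrix}.
\]
The model is controllable and observable, $A_K$ is Hurwitz, and $Q_0=\operatorname{diag}(1,0)$ solves \eqref{Eq:ARE}. The matrix $A_0=A_K+4Q_0$ has eigenvalues $1$ and $2$, and $H_M\binom{I}{Q_0}=\binom{I}{Q_0}A_0$. Being Hamiltonian, $H_M$ therefore has eigenvalues $\pm1,\pm2$. Any symmetric solution $Q_0+\Delta$ of \eqref{Eq:ARE} satisfies $A_0^T\Delta+\Delta A_0=-4\Delta^2$. Since $-A_0$ is Hurwitz, this gives $\Delta\le0$. Every symmetric solution thus has a nonpositive lower right entry.
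\end{example}

In a recent application of the design, \citet{Diaz2026} test $Q_c>0$ numerically and decrease $R_c$ when the test fails. Proposition \ref{Prop:Design}(i) supports that practice.

\begin{example}[A hidden mode]\rm
Consider two identical transport lines on $[0,1]$: $n=2$, $P_1=\Lo=I$, $P_0=G_0=0$, $u=e_\partial$ and $y=f_\partial$. The modal truncation of one line has $Q=I$ and $R=0$. It consists of the blocks $k\pi\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, $k=1,3,\dots,2m-1$, each with input vector $(2,0)^T$. Use it for both lines, but multiply the frequencies of the second by an irrational $\theta>0$. The order $m$ may be arbitrarily large and $\theta$ arbitrarily close to $1$.

Let $v=B\binom11$. The skew-symmetric matrix $A$ has simple eigenvalues and no eigenvector orthogonal to $v$. Hence $(A,v)$ is controllable, the model is controllable and observable, and $A-vv^T$ is Hurwitz. Choose $K=\binom11v^T$, so that $A_K=A-vv^T$ and $C_K=-2vv^T$. Let $Y>0$ solve $A_K^TY+YA_K=-I$. For $\eta>0$, equation \eqref{Eq:ARE} holds with
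\[
Q_c=I+\eta Y>0,\qquad R_c=\tfrac12Q_c^{-1}(4vv^T+\eta I)Q_c^{-1}>0.
\]
The pair $(A_c,L)$ is controllable for small $\eta$, since it tends to $(A-2vv^T,(v\ \ v))$ as $\eta\to0$. If $H_M\binom{\xi_1}{\xi_2}=i\omega\binom{\xi_1}{\xi_2}$, multiplying by $(\xi_2^*\ \ \xi_1^*)$ and taking real parts gives $\xi_2^*R_c\xi_2+|v^T\xi_1|^2=0$. Then $\xi_2=0$ and $A_K\xi_1=i\omega\xi_1$, so $\xi_1=0$.

All the conditions listed above are therefore met. Nevertheless
\[
z(\ze,t)=\cos(\pi(\ze+t))\begin{pmatrix}1\\-1\end{pmatrix},\qquad\hx=0
\]
has $u=0$ and $K^Ty=(y_1+y_2)v=0$. It is a closed-loop solution with constant positive energy.
\end{example}

\section{Example: the Timoshenko beam}\label{Sec:Example}

For the beam considered by \citet{Toledo2020}, $n=4$ and the components of $e$ are the shear force, the transverse velocity, the torque and the angular velocity. The ports are
\[
u=\bigl(e_2(a),\,e_4(a),\,e_1(b),\,e_3(b)\bigr)^T,\qquad
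y=\bigl(-e_1(a),\,-e_3(a),\,e_2(b),\,e_4(b)\bigr)^T.
\]
The end $a$ is clamped. Accordingly, the first two columns of their matrix $B$ vanish, while the last two are linearly independent.

Their gains come from linear quadratic regulators with a positive definite state weight, an input weight $\sigma I$ and no cross term. Such a gain has the form $K=\sigma^{-1}B^TY$ with $Y>0$. It has rank two, and $K^Ty=0$ is equivalent to $By=0$, that is, to $e_2(b)=e_4(b)=0$. Since $u=0$ gives $e_1(b)=e_3(b)=0$, Assumption \ref{Assump:End} holds with $\ze_0=b$.

By Theorem \ref{Theo:Main}(i), every pair $R_c>0$, $Q_c>0$ satisfying \eqref{Eq:ARE} for such a gain stabilizes the beam, and the energy of classical solutions is $O(1/t)$. This conclusion does not depend on the number of elements in the discretization.

\section{Conclusion}

For observer-based controllers built from a positive definite Riccati solution, and under an endpoint condition that includes all gains of full row rank, closed-loop stability follows from the single functional $\beta(\|w\|^2+\|\dot w\|^2)+V(z)$. The same functional bounds the decay of classical solutions. For the remaining gains, hidden modes are the only obstruction to stability, and they can occur even when the design model is controllable, observable and of high order.

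\end{document}
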